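# Cross-Monotonic Cost Sharing for Connected Facility Location within a Factor of 4.28

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a cross-monotonic and competitive cost sharing method for the rooted connected facility location game, with arbitrary non-negative opening costs, that recovers a $1/4.28$-fraction of the cost of the constructed solution. The best previous guarantee, due to Leonardi and Schäfer, was $1/30$, and no such method can guarantee more than $1/3$. For the single-source rent-or-buy game we recover a $1/3.23$-fraction, where $1/4.6$ was known in polynomial time. In both games the cost shares and the solution are computed in deterministic polynomial time.

**Keywords:** cost sharing, cross-monotonicity, connected facility location, rent-or-buy, random sampling

## 1 Introduction

A provider offers a service to a set $U$ of users, each of whom privately knows what the service is worth to her. The provider has to choose a set $Q\subseteq U$ to serve, build a solution for $Q$, and divide its cost. We write $C(Q)$ for the cost of the solution built and $C^*(Q)$ for the optimal cost.

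A *cost sharing method* $\xi$ assigns a share $\xi_j(Q)\ge0$ to each $j\in Q$. It is *cross-monotonic* if

$$\xi_j(Q)\le \xi_j(Q')\qquad\text{whenever } j\in Q'\subseteq Q .$$

Moulin and Shenker [10] showed that such a method yields a group-strategyproof mechanism: offer the current shares, drop the users who refuse, and repeat until everybody accepts.

The method is *competitive* if $\sum_{j\in Q}\xi_j(Q)\le C^*(Q)$ for all $Q$. It *recovers a $1/\beta$-fraction* of the cost if $\sum_{j\in Q}\xi_j(Q)\ge C(Q)/\beta$ for all $Q$. We seek cross-monotonic, competitive methods with small $\beta$.

Jain and Vazirani [6] obtained $\beta=2$ for Steiner tree, and Pál and Tardos [11] obtained $\beta=3$ for facility location. Both values are optimal [7, 5]. For single-source rent-or-buy, Pál and Tardos obtained $15$. Leonardi and Schäfer [8] reached $4(1+\varepsilon)$ with shares that are not known to be efficiently computable, and Gupta, Srinivasan and Tardos [4] reached $4.6$ in polynomial time. For connected facility location with opening costs, the best bound we are aware of is $\beta=30$ [8, Theorem 2].

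**Contributions of this Paper.** We obtain $\beta=4.28$ for the rooted connected facility location game (Theorem 2) and $\beta=3.23$ for single-source rent-or-buy (Theorem 1). The bound for the general game is thus below the previous polynomial-time bound for its special case. Both methods are deterministic and run in polynomial time, though of large degree. The lower bound of $3$ in [5] carries over to connected facility location, since replicating the users and scaling the opening costs makes the tree cost negligible. The gap between $3$ and $4.28$ remains open.

Several ingredients come from earlier work. We connect a random sample of the users, following Gupta, Kumar and Roughgarden [3], and share the expected cost, following [8, 4]. Derandomization by limited independence was used in [4]. We bound connection costs by the core detouring technique of Eisenbrand, Grandoni, Rothvoß and Schäfer [1]; see also [2]. Theorem 1 combines these tools with a slightly sharper detouring bound.

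The main new idea concerns opening costs. The sampling algorithm of [1] starts from a facility location solution, which may change arbitrarily when a user joins. Instead, we quote each user a price that refers to a facility and to a sampled user near it, whether or not that facility is ever opened. Each price contains a small surcharge, and each sampled user pays a deposit. If many users depend on a sampled user, their surcharges and her deposit pay for attaching a nearby facility to the tree. If only a few do, her deposit pays for their longer connections.

## 2 Problem Definitions

An instance of *connected facility location* (CFL) consists of a connected undirected graph $G=(V,E)$ with edge costs $c_e\ge0$, facilities $\mathcal F\subseteq V$ with opening costs $f_i\ge 0$, a set $U$ of $n$ users located at vertices, and a number $M\ge1$. As in [8], a root $r\in\mathcal F$ is given and is always open. A solution for a nonempty set $Q\subseteq U$ is a set $F\subseteq\mathcal F$ containing $r$, together with a tree $T$ in $G$ that connects $F$. Its cost is

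$$\sum_{i\in F}f_i+\sum_{j\in Q}c(j,F)+M\,c(T),$$

where $c(\cdot,\cdot)$ is the shortest path distance. The *single-source rent-or-buy* problem (SSRB) is the case $\mathcal F=V$, $f\equiv0$. Users are distinct from each other and from $r$ even when they share a vertex. We write $z^+=\max\{z,0\}$.

Two assumptions are without loss of generality.

- $f_r=0$. Otherwise we add $f_r/|Q|$ to every share.
- $M<n$. Every solution satisfies $c(j,r)\le c(j,F)+c(T)$. So for $M\ge n$ it is optimal to connect everybody to $r$, and the shares $c(j,r)$ recover the whole cost.

When analyzing a set $Q$, we fix an optimal solution with tree $T^*$ and opening cost $O^*$. Let $x_j$ be the facility that serves $j$ in it, and put $d_j=c(j,x_j)$ and $R^*=\sum_{j\in Q}d_j$. Thus

$$C^*(Q)=O^*+R^*+M\,c(T^*).$$

We also set $x_r=r$ and $d_r=0$.

## 3 Single-Source Rent-or-Buy Game

We draw a set $W\subseteq U$ of *marked* users from a distribution that does not depend on $Q$. Each user is marked with the same probability $p$. Put

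$$\lambda=-\ln(1-p),\qquad a=M\lambda .$$

We call $a$ the *rate* and always take $a\in[\frac14,1]$. Then $\lambda\le1$, $\lambda/2\le p\le\lambda$, and $Mp\le a$. The *sample* of $Q$ is $S=(W\cap Q)\cup\{r\}$.

### 3.1 Cost Shares

Let $\mathrm{mst}(S)$ be the cost of a minimum spanning tree of $S$ in the metric $c$. We divide it as Jain and Vazirani [6] do. For $\theta\ge0$, join two elements of $S$ if their distance is at most $\theta$, and let $K_j(\theta)$ be the component of $j$. For $j\in S\setminus\{r\}$ define

$$\tau_j=\int_0^\infty\frac{\mathbf 1[r\notin K_j(\theta)]}{|K_j(\theta)|}\,d\theta .$$

The integrands add up to the number of components minus one. By Kruskal's algorithm, $\sum_j\tau_j=\mathrm{mst}(S)$.

The *price* of $j\in Q$ is

$$\pi_j(Q,W)=c(j,S)+\mathbf 1[j\in W]\,M\tau_j .$$

The prices pay for the solution that opens $S$ and buys the spanning tree. We define

$$\xi_j(Q)=\mathbf E[\pi_j(Q,W)]/\beta,\tag{1}$$

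with $\beta=3.23$ in this section. We output the cheapest of the solutions obtained from the sets $W$ in the support of the distribution.

### 3.2 Cross-Monotonicity

**Lemma 1.** *For fixed $W$, neither $\tau_j$ nor $c(j,S)$ increases when $Q$ grows. Hence $\xi$ is cross-monotonic for every distribution of $W$.*

*Proof.* The set $S$ and each component $K_j(\theta)$ can only grow. ∎

### 3.3 Computability

For a given $W$, the prices and the solution are computable in polynomial time. So it suffices to use a distribution with small support.

**Lemma 2.** *Fix an integer $\ell$ and an interval of length $10^{-4}$ in $[\frac14,1]$. In polynomial time one can construct a list of sets $W$ such that, for a uniformly random entry, the marks are $\ell$-wise independent and the rate lies in the interval.*

*Proof.* Take a prime $P$ between $10^5n$ and $2\cdot10^5n$, and number the users $1,\dots,n$. For each polynomial $\varphi$ of degree less than $\ell$ over $\mathbb Z_P$, list the set $\{j:\varphi(j)\in\{0,\dots,q-1\}\}$. These $P^\ell$ sets give $\ell$-wise independent marks with $p=q/P$. While $p\le 2/3$, increasing $q$ by one increases $a$ by at most $3M/P\le3\cdot10^{-5}$. Since $p=2/3$ would give $a\ge\ln 3>1$, some $q$ puts $a$ in the interval. ∎

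### 3.4 Competitiveness and Cost Recovery

Let $T^*_S$ be the smallest subtree of $T^*$ containing $x_s$ for all $s\in S$. Attaching each $s$ to $x_s$, doubling, and shortcutting gives

$$\mathrm{mst}(S)\le 2c(T^*_S)+2\sum_{s\in S}d_s.\tag{2}$$

The next lemma is a version of core detouring [1, 2]. The constant $0.807$ of those papers appears below as the maximum of a function $h$. We obtain $3/4$ instead by bounding the tree and the detours together, edge by edge.

**Lemma 3.** *For every $\varepsilon>0$ there is an integer $\ell$, depending only on $\varepsilon$, with the following property. Let the marks be $\ell$-wise independent with rate $a\in[\frac14,1]$. Let $w_j\ge0$ for $j\in Q$ be weights that do not depend on $W$, and let $w_r=0$. Then*

$$\mathbf E\Big[2M\,c(T^*_S)+\sum_{j\in Q}\min_{s\in S}\big(c(x_j,x_s)+w_s\big)\Big]\le\Big(2+\frac3{4a}+\varepsilon\Big)M\,c(T^*)+(1+\varepsilon)\sum_{j\in Q}w_j .$$

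*Proof.* **Step 1: a fractional assignment.** Root $T^*$ at $r$. For an edge $e$ of $T^*$, let $Q_e$ be the set of users $j$ with $x_j$ below $e$. Number $Q$ by $1,\dots,|Q|$ in depth-first order, so that each $Q_e$ consists of consecutive numbers. Regard all other integers as dummy users, and mark them independently with probability $p$.

Give each integer $k$ the *cell* $I_k=[k\lambda,(k+1)\lambda)$. In the cell of each marked $k$, independently place a unit-rate Poisson process conditioned to be nonempty. Let $\Pi$ be the set of all these points. For $u\in\mathbb R$, let $A(u)$ and $B(u)$ be the distances from $u$ to the nearest point of $\Pi$ on the left and on the right. Let $\nu(u)$ be the point of $\Pi$ nearest to $u$.

The net length that $\nu$ moves across $u$ from left to right is $(A(u)-B(u))/2$. Hence every interval $I=[u,v)$ satisfies

$$|I|-|\nu^{-1}(I)|=\tfrac12\big(B(u)+A(v)-A(u)-B(v)\big).\tag{3}$$

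Define

$$Z_k=|\nu^{-1}(I_k)|/\lambda,\qquad N_e=\sum_{k\in Q_e}(1-Z_k).$$

Note that $Z_k=0$ unless $k$ is marked. For each $k\in Q$, put a supply of $1$ and a demand of $Z_k$ at $x_k$. Balance the totals by a supply or a demand at $r$. The flow in $T^*$ that meets these requirements has value $|N_e|$ on $e$.

Decompose this flow into paths. Then each user sends one unit to members of $S$, and each marked $k$ receives at most $Z_k$ from users. A minimum is at most an average, so

$$\sum_{j\in Q}\min_{s\in S}\big(c(x_j,x_s)+w_s\big)\le\sum_{e\in T^*}c_e|N_e|+\sum_{k\in Q}Z_kw_k.\tag{4}$$

**Step 2: fully independent marks.** In this case $\Pi$ is a unit-rate Poisson process. The four distances in (3) have mean $1$, so $\mathbf E[Z_k]=1$.

Fix an edge $e$, and let $I=[u,v)$ be the union of the cells of $Q_e$, of length $y$. Then $\mathbf P[e\in T^*_S]=1-e^{-y}$, and $\lambda N_e$ is the quantity in (3). The variable $H=A(u)+B(v)$ is independent of $\Pi\cap I$ and has density $ze^{-z}$. Therefore

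$$\psi(z):=\mathbf E|z-H|=z-2+2(z+2)e^{-z}\qquad(z\ge0).$$

There are three cases.

- With probability $e^{-y}$, the interval $I$ contains no point, and $\lambda N_e=y$.
- With probability $ye^{-y}$, it contains exactly one point, and $B(u)+A(v)=y$.
- Otherwise $B(u)+A(v)$ takes a value $z\in(0,y)$, with unconditional density $ze^{-z}$.

Differentiation verifies that

$$\int_0^y ze^{-z}\psi(z)\,dz=\tfrac32-y^2e^{-y}-\big(y^2+3y+\tfrac32\big)e^{-2y}.$$

So $\mathbf E|\lambda N_e|=h(y)$, where

$$h(y)=ye^{-y}+\tfrac12ye^{-y}\psi(y)+\tfrac12\int_0^y ze^{-z}\psi(z)\,dz=\tfrac34+\tfrac12\big(y^2+y-\tfrac32\big)e^{-2y}.$$

For $y\ge0$ we have $y^2+y-\frac32\le1+y+\frac{y^2}2+\frac{y^3}6\le e^y$, and hence $h(y)\le\frac34+\frac12e^{-y}$. Using $1/\lambda=M/a$ and $a\ge\frac14$, we get

$$2M\,\mathbf P[e\in T^*_S]+\mathbf E|N_e|=M\Big(2-2e^{-y}+\frac{h(y)}a\Big)\le M\Big(2+\frac3{4a}\Big).\tag{5}$$

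Together with (4), this proves the bound for fully independent marks, with $\varepsilon=0$.

**Step 3: limited independence.** Put $\delta=\varepsilon/6$. Fix $u\le v$ and let $D=A(u)+B(u)+A(v)+B(v)$. Let $Y$ be a function of these four distances with $|Y|\le1+D$.

*Claim.* If $\ell$ is large enough in terms of $\delta$ alone, then $\mathbf E[Y]$ is within $\delta$ of its value under full independence. The same holds if both expectations are conditioned on a given user being marked.

Call all marks *free*, except the one conditioned on, if any. The free marks are $\kappa$-wise independent, where $\kappa=\ell-1\ge4$.

If $D>z$, then one of the four intervals of length $z/4$ adjacent to $u$ or $v$ contains no point. The number of free marks among the cells inside such an interval has mean $\mu\ge z/8-3$. Its fourth central moment is at most $\mu+3\mu^2$, so it vanishes with probability at most $(\mu+3\mu^2)/\mu^4$. Thus $\mathbf P[D>z]=O(z^{-2})$. For $L\ge1$, the event $D>L$ therefore contributes $O(1/L)$ to $\mathbf E|Y|$ under either distribution, with an absolute constant.

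The variable $Y\cdot\mathbf 1[D\le L]$ depends only on the cells within distance $L$ of $u$ or $v$. There are at most $4L/\lambda+4$ of them. Let $X$ be the set of these cells that carry a free mark, and put

$$g(X)=\mathbf E\big[Y\cdot\mathbf 1[D\le L]\;\big|\;X\big].$$

The function $g$ is the same for both distributions, and $|g|\le1+L$. By Möbius inversion, $g(X)=\sum_{J\subseteq X}\hat g(J)$ with $|\hat g(J)|\le2^{|J|}(1+L)$.

Let $g'$ consist of the terms with $|J|<\kappa$. Its expectation is the same under both distributions. If $|X|<\kappa$, then $g(X)=g'(X)$. Otherwise $\binom{|X|}i\le\binom{|X|}\kappa\binom\kappa i$ for $i\le\kappa$, and so

$$|g(X)-g'(X)|\le(1+L)\Big(1+\sum_{i<\kappa}2^i\binom{|X|}i\Big)\le(1+L)\,3^\kappa\binom{|X|}\kappa .$$

Under both distributions, $\mathbf E\binom{|X|}\kappa\le(4L+4)^\kappa/\kappa!$. The two values of $\mathbf E[Y]$ thus differ by at most

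$$O(1/L)+2(1+L)\frac{(12L+12)^\kappa}{\kappa!}.$$

Choosing first $L$ and then $\kappa$ large proves the claim.

By (3), the claim applies to $|\lambda N_e|$. It also applies to $\mathbf 1[e\in T^*_S]=\mathbf 1[B(u)<y]$. So the left side of (5) grows by at most $M(2\delta+\delta/a)\le\varepsilon M$.

Finally, apply the conditional claim to $\lambda Z_k$, again using (3). We have $\mathbf E[Z_k]=(p/\lambda)\,\mathbf E[\lambda Z_k\mid k\in W]$ and $p\le\lambda$, so $\mathbf E[Z_k]\le1+\delta$. The lemma now follows from (4). ∎

From now on we fix $\varepsilon=10^{-3}$ and the corresponding $\ell$.

**Theorem 1.** *The single-source rent-or-buy game has a cross-monotonic, competitive cost sharing method that recovers a $1/3.23$-fraction of the cost of the constructed solution. The shares and the solution are computable in deterministic polynomial time.*

*Proof.* Use Lemma 2 with $a\in[0.6120,0.6121]$. Lemma 1 gives cross-monotonicity. The cheapest solution costs at most the average, so $C(Q)\le\beta\sum_j\xi_j(Q)$.

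For competitiveness, note that $c(j,S)\le d_j+\min_{s\in S}(c(x_j,x_s)+d_s)$. By (2) and Lemma 3 with $w=d$,

$$\mathbf E\Big[\sum_{j\in Q}\pi_j\Big]\le(2+2a+\varepsilon)R^*+\Big(2+\frac3{4a}+\varepsilon\Big)M\,c(T^*)\le3.227\,C^*(Q).\qquad∎$$

## 4 Connected Facility Location Game

We keep the marking, the sample $S$ and the tree shares $\tau_j$. Following Pál and Tardos [11], we take the prices from a ghost process, in which users never stop contributing, and build the solution by a separate algorithm. Until Lemma 8, the set $W$ is arbitrary and fixed.

### 4.1 Ghost Process

At time $t$, user $j$ contributes $2(t-c(i,j))^+$ to facility $i$. Let $t_i$ be the first time $t\ge0$ at which

$$2\sum_{j\in Q}(t-c(i,j))^+=f_i.\tag{6}$$

Apart from the factor $2$, these are the radii of Mettu and Plaxton [9], also used in [11]. They do not depend on $W$, and $t_r=0$.

For a facility $i$ and $s\in Q\cup\{r\}$, define

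$$\rho(i,s)=\max\{t_i,\,c(i,s)\},\qquad \alpha_s=\min_{i\in\mathcal F}\rho(i,s).$$

Thus $\rho(i,s)$ is the first time at which $i$ is both paid for and reached by a ball growing around $s$. The price of $j\in Q$ is now

$$\pi_j(Q,W)=\min_{i\in\mathcal F,\ s\in S}\Big(c(j,i)+\tfrac{17}8\rho(i,s)\Big)+\mathbf 1[j\in W]\,M\Big(\tau_j+\tfrac32\alpha_j\Big).\tag{7}$$

The shares $\xi_j(Q)$ are given by (1) with $\beta=4.28$.

**Lemma 4.** *The method $\xi$ is cross-monotonic.*

*Proof.* When $Q$ grows, no $t_i$ increases, and hence no $\rho(i,s)$ or $\alpha_s$ increases. The minimum in (7) ranges over a larger set, and $\tau_j$ does not increase by Lemma 1. So no price increases, for any $W$. ∎

### 4.2 Algorithm

For each $j\in Q$, fix a pair $(i_j,s_j)$ that attains the minimum in (7). We say that $j$ *depends on* $s_j$. Put

$$\rho_j=\rho(i_j,s_j),\qquad b_j=c(j,i_j)+2\rho_j .$$

The first term of (7) is the *base price* $b_j$ plus the *surcharge* $\rho_j/8$. For $s\in S\setminus\{r\}$, we call $\frac32M\alpha_s$ the *deposit* of $s$.

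The algorithm starts with $F=\{r\}$ and buys a minimum spanning tree of $S$. All users are *unsettled*, and all deposits are *unspent*. It uses two operations.

- To *attach $i$ to $s$*, add $i$ to $F$ and buy a shortest path from $i$ to $s$.
- To *close $s$*, declare the deposit of $s$ spent and settle all unsettled users who depend on $s$.

Each $s\in S\setminus\{r\}$ has a *sample event* at time $\alpha_s$. Each $j\in Q$, marked or not, has a *user event* at time $\rho_j$. Events are processed in order of time, with sample events first in case of ties.

**Sample event of $s$.** If $c(s,F)>3\alpha_s$, attach to $s$ a facility $i$ with $\rho(i,s)=\alpha_s$, and then close $s$. Otherwise do nothing.

**User event of $j$.** If $j$ is settled, do nothing. Otherwise put $s=s_j$ and $\rho=\rho_j$, and let $m$ be the number of unsettled users who depend on $s$. Apply the first rule that fits.

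1. If $c(i_j,F)\le2\rho$, settle $j$.
2. If $M\rho\le\frac32M\alpha_s+\frac18m\rho$, attach $i_j$ to $s$ and then close $s$.
3. Otherwise close $s$ without opening a facility.

If $s=r$, then $c(i_j,F)\le c(i_j,r)\le\rho$ and Rule 1 applies. So the root is never closed.

At the end, every user is connected to her nearest facility in $F$. The bought edges form a connected subgraph containing $F$, and we keep a spanning tree of it.

### 4.3 Analysis

Define the *charge* of a user $k$ by

$$\chi_k=\begin{cases}c(k,F)&\text{if $k$ is settled,}\\ \min\{b_k,\,c(k,F)\}&\text{otherwise.}\end{cases}$$

Let $\Lambda$ be the total length of the paths bought by attach operations. We track the potential

$$\Phi=\sum_{i\in F}f_i+\sum_{k\in Q}\chi_k+M\Lambda+\sum_{k\text{ unsettled}}\frac{\rho_k}8+\sum_{s\text{ with unspent deposit}}\frac32M\alpha_s .$$

We first show that opening costs are covered by the decrease in the charges.

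**Lemma 5.** *An attach operation at time $t$ increases $\Phi$ by at most $Mt$.*

*Proof.* Suppose $i$ is attached to $s$. Then $\rho(i,s)=t$, so $t_i\le t$ and the path has length at most $t$. Just before the operation we have $c(i,F)>2t$. In a sample event this follows from $c(s,F)>3t$, and in a user event it holds because Rule 1 failed.

Every user is settled by the end of her own user event. So an unsettled user $k$ has $\rho_k\ge t$, and hence $b_k\ge2t$. Moreover, $c(k,F)\ge2t-c(i,k)$ for every user $k$. Thus $\chi_k\ge2t-c(i,k)$ before the operation, whether or not $k$ is settled. Afterwards $\chi_k\le c(i,k)$.

No charge increases, so the charges drop by at least $2\sum_{k\in Q}(t-c(i,k))^+$ in total. By (6), this is at least $f_i$. ∎

**Lemma 6.** *Settling a user $k$ changes $\Phi$ by at most*

$$\big(c(i_k,F)-2\rho_k\big)^+-\frac{\rho_k}8\;\le\;\big(c(s_k,F)-\rho_k\big)^+-\frac{\rho_k}8 .$$

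*Proof.* The change equals $(c(k,F)-b_k)^+-\rho_k/8$. Now use $c(k,F)\le c(k,i_k)+c(i_k,F)$ and $c(i_k,F)\le\rho_k+c(s_k,F)$. ∎

**Lemma 7.** *For every $W$, the constructed solution costs at most $\sum_{j\in Q}\pi_j(Q,W)$.*

*Proof.* Initially $\Phi+M\,\mathrm{mst}(S)\le\sum_j\pi_j$. At the end all users are settled, so $\Phi+M\,\mathrm{mst}(S)$ is at least the cost of the solution. It remains to show that no event increases $\Phi$.

*Sample event.* Suppose a facility is attached to $s$. By Lemma 5, this adds at most $M\alpha_s$, which the deposit covers. Afterwards $c(s,F)\le\alpha_s\le\rho_k$ for all users $k$ who depend on $s$. By Lemma 6, settling them does not increase $\Phi$.

*Rule 1.* The first bound of Lemma 6 is at most zero.

For the other two rules, write $\alpha=\alpha_s$. Since $\alpha\le\rho$, the sample event of $s$ has been processed. Since $j$ is unsettled, $s$ has not been closed. Consequently the deposit of $s$ is unspent, and

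$$c(s,F)\le3\alpha.\tag{8}$$

Each of the $m$ users $k$ about to be settled has $\rho_k\ge\rho$.

*Rule 2.* Attaching $i_j$ adds at most $M\rho$ and ensures $c(s,F)\le\rho$. By Lemma 6, closing $s$ then subtracts at least $\frac32M\alpha+\frac18m\rho$. By the condition of the rule, this is at least $M\rho$.

*Rule 3.* Rule 1 failed, so $2\rho<c(i_j,F)\le\rho+3\alpha$ by (8). Hence $\rho<3\alpha$. By Lemma 6 and (8), settling the $m$ users adds at most $m(3\alpha-\frac98\rho)$. We may assume that this is positive.

Rule 2 failed as well, so $\rho>0$ and $m<8M(\rho-\frac32\alpha)/\rho$. Therefore

$$m\Big(3\alpha-\frac98\rho\Big)\le\frac M\rho\Big(\rho-\frac32\alpha\Big)(24\alpha-9\rho)=\frac32M\alpha-\frac{9M}\rho(\rho-2\alpha)^2\le\frac32M\alpha .$$

The deposit covers this amount. ∎

It remains to compare the prices with the optimal cost.

**Lemma 8.** *If the marks are $\ell$-wise independent with rate $a\in[0.3292,0.3293]$, then*

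$$\mathbf E\Big[\sum_{j\in Q}\pi_j(Q,W)\Big]\le1.32\,O^*+4.2797\,\big(R^*+M\,c(T^*)\big).$$

*Proof.* For $j\in Q\cup\{r\}$, put $\gamma_j=\rho(x_j,j)=d_j+(t_{x_j}-d_j)^+$. These numbers do not depend on $W$. They satisfy $\alpha_j\le\gamma_j$ and $\gamma_r=0$. Applying (6) to each facility of the optimal solution gives

$$\sum_{j\in Q}\gamma_j\le R^*+\tfrac12O^*.\tag{9}$$

For every $s\in S$, the pair $(x_s,s)$ is a candidate in (7). So the first term of (7) is at most

$$d_j+\min_{s\in S}\Big(c(x_j,x_s)+\tfrac{17}8\gamma_s\Big).$$

By (2), the expected sum of the terms $M\tau_j$ is at most $\mathbf E[2M\,c(T^*_S)]+2aR^*$. The expected sum of the deposits is at most $\frac32a\sum_j\gamma_j$. Lemma 3 with $w=\frac{17}8\gamma$, together with (9), now gives

$$\mathbf E\Big[\sum_{j\in Q}\pi_j\Big]\le(1+2a)R^*+\Big(\frac{17}8(1+\varepsilon)+\frac32a\Big)\Big(R^*+\frac{O^*}2\Big)+\Big(2+\frac3{4a}+\varepsilon\Big)M\,c(T^*).$$

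The coefficient of $R^*$ is $\frac{25}8+\frac72a+\frac{17}8\varepsilon<4.2797$. The coefficient of $M\,c(T^*)$ is less than $4.2793$, and that of $O^*$ is less than $1.32$. ∎

**Theorem 2.** *The rooted connected facility location game with non-negative opening costs has a cross-monotonic, competitive cost sharing method that recovers a $1/4.28$-fraction of the cost of the constructed solution. The shares and the solution are computable in deterministic polynomial time.*

*Proof.* Take the list of Lemma 2 with $a\in[0.3292,0.3293]$. For each set $W$ in the list, compute the prices (7) and run the algorithm. Output the cheapest solution. Each $t_i$ solves a piecewise linear equation, and each run has at most $2n$ events, so this takes polynomial time.

Lemma 4 gives cross-monotonicity. Lemmas 7 and 8 give

$$\frac{C(Q)}{4.28}\le\frac1{4.28}\,\mathbf E\Big[\sum_{j\in Q}\pi_j(Q,W)\Big]=\sum_{j\in Q}\xi_j(Q)\le C^*(Q).\qquad∎$$

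**Remark.** Random preprocessing avoids the large exponent $\ell$ in both theorems. Before any bids are made, draw a list of $O(n^5)$ independent sets $W$, each with fully independent marks. Cross-monotonicity and cost recovery hold for every list.

For competitiveness, note that the first term of each price, $\tau_j$ and $\alpha_j$ are all at most $c(j,r)\le C^*(Q)$. Since $M<n$, the total price is always at most $4n^2C^*(Q)$. Its expectation is at most $(\beta-10^{-4})\,C^*(Q)$. By Hoeffding's inequality and a union bound, with probability at least $1-2^{-n}$ the shares are competitive for all $Q$ simultaneously.
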